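# LIMITS ON EXACT DISTRIBUTION-FREE CONFIDENCE INTERVALS IN MULTIPLE REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract**

The resistant line has confidence intervals for the slope whose coverage is the same for every continuous error distribution. We ask how much of this exactness can survive in a regression with $n$ observations and $d$ carriers. Consider any nonrandomized, regression-equivariant confidence set for one coefficient whose coverage is constant over all i.i.d. errors with a density. For almost every design, the coverage must be a fraction whose denominator has no prime factor above $n/d$, and every prime up to $n/d$ can occur. On such designs an exact 95% interval therefore needs $5d$ observations. We construct one from $7d+8$, with $14k$ more if $k$ gross errors in $y$ must be tolerated. Prime powers are also restricted. For coverage $1-10^{-j}$ and $d\to\infty$, the number of observations needed per carrier lies between $3.2j$ and $5j+1$, whereas the cyclic permutation test uses about $10^j$.

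**Key Words:** Resistant line, confidence interval, similar test, median unbiasedness, permutation test, Minkowski bound.

## 1. INTRODUCTION AND SUMMARY

Johnstone and Velleman (1983) gave exact nonparametric confidence intervals for the slope of Tukey's three-group resistant line. They remarked that only a limited set of confidence levels is available (their §3), and they left the extension of the line to several carriers unsettled (their §7). With one carrier the shortage of levels belongs to the method, since a permutation test of the slope can have any multiple of $1/n!$ as its size. We show that with several carriers a severe shortage is unavoidable.

We consider all confidence sets for one coefficient that share three properties of the resistant line intervals:

1. the coverage is the same for every i.i.d. error law with a density,
2. the set is regression equivariant, and
3. no auxiliary randomization is used.

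For almost every design, the denominator of the coverage obeys arithmetic restrictions governed by $n/d$ (§2). A prime $p$ can appear in it if and only if $n\ge pd$. Moreover, coverage $1-\alpha$ with $0<\alpha\le 1/20$ requires

$$n\ \ge\ c\,d\,\min\Big\{d,\ \frac{\log(1/\alpha)}{\log\log(1/\alpha)}\Big\}$$

for an absolute constant $c>0$. Section 3 constructs intervals that come close to these bounds and can be made resistant to gross errors in $y$. The lower bounds are proved in §4, with three lemmas deferred to the Appendix. Section 5 lists what remains open.

### Precedent Literature

The closest earlier work is the cyclic permutation test of Lei and Bickel (2021). It compares $1/\alpha$ linear statistics that are free of the nuisance coefficients, and it needs about $d/\alpha$ observations. D'Haultfœuille and Tuvaandorj (2024) permute within strata, which requires repeated values of the nuisance carriers.

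Wen, Wang and Wang (2022) obtain a valid test with about $2d$ observations. Guan (2024) and Li, Zhou and Zhang (2026) study related tests. These procedures bound the error probability without holding it constant. Halkiewicz (2026) uses nuisance-free contrasts under a symmetry assumption on the errors. We know of no earlier lower bound on $n/d$ that covers all procedures satisfying (1)–(3).

Our construction takes the cyclic shifts from Lei and Bickel. It takes the use of the extremes of several estimates from Hartigan (1969) and Kuchibhotla, Balakrishnan and Wasserman (2024). Those ideas and sample splitting already give a logarithmic dependence on $1/\alpha$. Here each stage also reuses the data of earlier stages, which improves the constant.

The lower bound is the main contribution. Its last step, reduction modulo a well-chosen prime, is Minkowski's (1887) device for bounding finite groups of rational matrices (see Serre 2007). Appendix 1 uses a standard property of ideals in perfect rings (e.g. Bhatt and Scholze 2017). Austin (2013) studies related functional equations on compact groups. Appendix 2 is an argument of the Harder–Narasimhan type. Appendix 3 uses the closure of echelon matrices under multiplication, as do Putman and Sam (2017).

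## §2. RESTRICTIONS ON THE CONFIDENCE LEVEL

**2.1 Exact Confidence Sets.** Let
$$y=\beta_0\mathbf 1+X\beta+\varepsilon ,$$
where $X$ is a fixed $n\times d$ matrix, $d\ge2$, and the $\varepsilon_i$ are i.i.d. with a density. Call $X$ *generic* if its entries are algebraically independent over $\mathbb Q$. The other designs form a Lebesgue null set.

Let $C(y)\subset\mathbb R$ be a confidence set for $\beta_1$, with $\{y:0\in C(y)\}$ a Borel set. We call $C$ *exact*, with coverage $1-\alpha$, if
$$C(y+\gamma_0\mathbf 1+X\gamma)=C(y)+\gamma_1\quad\text{for all }y,\gamma_0,\gamma,$$
and $\Pr\{\beta_1\in C(y)\}=1-\alpha$ for every error density. One-sided bounds are included. In particular, an equivariant estimator $b$ that is median unbiased for every error density gives the exact set $(-\infty,b]$ with coverage $1/2$.

**2.2 The Denominator of the Coverage.** For a prime $p$ and an integer $m\ge0$, put
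$$\nu_p(m)=\sum_{i\ge0}\Big\lfloor \frac{m}{(p-1)p^i}\Big\rfloor\quad(p\text{ odd}),\qquad 
\nu_2(m)=\Big\lfloor \frac m2\Big\rfloor+\sum_{i\ge0}\Big\lfloor \frac m{2^i}\Big\rfloor .$$

**Theorem 2.1.** *Let $X$ be generic and let $C$ be exact with coverage $1-\alpha$. Then $\alpha$ is rational. Let $\Delta$ be its denominator in lowest terms.*

*(a) Every prime factor $p$ of $\Delta$ satisfies $n\ge pd$.*

*(b) If $m\ge 0$ is an integer with $n\le (m+1)(d-m-1)$, then the exponent of each prime $p$ in $\Delta$ is at most $\nu_p(m)$.*

**Corollary 2.2.** *Under the same assumptions:*

*(i) If $\alpha=10^{-j}$, $j\ge1$, then $n>(m+1)(d-m-1)$ for $m=\lfloor 16j/5\rfloor$. If $j\le5$, this also holds for $m=4j-1$.*

*(ii) If $0<\alpha\le1/20$, then $n\ge c\,d\min\{d,\ \log(1/\alpha)/\log\log(1/\alpha)\}$, where $c>0$ is absolute.*

**Proof.** (i) Here $5^j$ divides $\Delta$. For $m\ge1$ we have $\nu_5(m)<5m/16$, and $\nu_5(4j-1)=j-1$ for $j\le5$. So $\nu_5(m)<j$ for the stated values of $m$, and the hypothesis of (b) must fail.

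(ii) Put $t=\lfloor n/d\rfloor$. By (a), $t\ge2$. If $d<4t+4$, then $t>d/6$. Otherwise (b) applies with $m=2t+1$. Since $\nu_p(m)\le 3m/(p-1)$, Mertens' estimate gives
$$\log(1/\alpha)\le\log\Delta\le 3m\sum_{p\le t}\frac{\log p}{p-1}=O(t\log t).\qquad∎$$

**Remarks.** 1) With nine points, the widest resistant line interval has coverage $1-2/\binom63=9/10$. On a generic design with two carriers, no exact set based on nine points has this coverage.

2) The cyclic permutation test is stated for $n$ at least $1/\alpha-1$ times the number of carriers, which for $\alpha=1/5$ may appear to conflict with (a). That count ensures a nonzero solution of the test's defining equations. If $X$ is generic and $n<d/\alpha$, the eigenvector argument of §4.3 shows that every solution is fixed by the cyclic shift. All the statistics then tie, and size exactly $\alpha$ requires randomization.

## §3. RESISTANT INTERVALS NEAR THE BOUND

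Factor an integer $N\ge2$ into primes $p_1\le\dots\le p_r$. Let $\tau$ be the number of divisors of $N/p_r$, and put
$$s(N)=1+\sum_{i=1}^r(p_i-1),\qquad c(N)=(p_r-1)(\tau-1).$$

**Theorem 3.1.** *Let $X$ be generic, $k\ge0$, and $n\ge s(N)(d+2k)+c(N)$. There are equivariant statistics $L\le U$ such that, for every error density,*
$$\Pr(\beta_1<L)=\Pr(\beta_1>U)=1/N .$$
*If $N$ is not a power of 2, there is also an exact finite interval with coverage $1-1/N$. All these endpoints stay bounded when any $k$ responses are changed arbitrarily.*

Taking $N=p$ and $k=0$ shows that Theorem 2.1(a) is sharp for every prime. In particular, on a generic design an equivariant estimator of $\beta_1$ that is median unbiased for all error densities exists exactly when $n\ge2d$.

**Proof.** Put $D=d+2k$. An *item* is a sum of responses, and its *size* is its number of terms. We begin with the $n$ responses as items of size one.

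$1^\circ$. *The stages.* At stage $i=1,\dots,r$, choose $D$ disjoint $p_i$-tuples of current items, each tuple consisting of items of equal size. The choice does not depend on $y$. With $\omega=e^{2\pi\sqrt{-1}/p_i}$, form from each tuple $(v_0,\dots,v_{p_i-1})$ the contrast $\sum_l\omega^lv_l$. Then replace the tuple by the single item $\sum_l v_l$.

The choice is possible. Before stage $i$ the number of items is
$$n-D\sum_{l<i}(p_l-1)\ \ge\ p_iD+(p_i-1)(\tau-1).$$
Their sizes divide $N/p_r$, so there are at most $\tau$ different sizes. If only $D-1$ tuples could be formed, there would be at most $p_i(D-1)+\tau(p_i-1)$ items, which is one too few.

The intercept cancels from the contrasts, so their vector has the form $w=Z\beta+\eta$, where $\eta$ depends only on the errors. The rows of the $D\times d$ matrix $Z$ involve disjoint sets of rows of $X$. By genericity, any $d$ of them are linearly independent.

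$2^\circ$. *An estimate from each stage.* Work over $\mathbb C$, or over $\mathbb R$ if $p_i=2$, and apply least trimmed squares (Rousseeuw 1984). That is, fit $w$ on $Z$ over every set of $D-k$ rows, and let $b_i$ be the first coefficient of the best fit, averaged over ties. Then
$$b_i(\omega w+Z\gamma)=\omega\, b_i(w)+\gamma_1,\qquad b_i(w+Z\gamma)=b_i(w)+\gamma_1 .$$

Changing $k$ responses changes at most $k$ contrasts. The best fit then still has bounded residuals, and it uses at least $D-2k=d$ unchanged rows. Hence $b_i$ stays bounded.

$3^\circ$. *Coverage.* Let $z_i=b_i-\beta_1=b_i(\eta)$. Since $\eta$ has a density, equivariance and Fubini's theorem show that $z_i$ has one too.

The error parts of the items are independent, and those of equal size are identically distributed. Shifting every tuple of stage $i$ cyclically therefore preserves their joint law. The shift multiplies $z_i$ by $\omega$ and leaves all later items unchanged. So the conditional law of $z_i$, given $z_{i+1},\dots,z_r$, is invariant under multiplication by $\omega$.

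The $p_i$ rotations of the sector $A_i=\{|\arg z|<\pi/p_i\}$ partition the plane (the line, if $p_i=2$) up to a null set. Thus each of the events $z_i\in A_i$ and $-z_i\in A_i$ has conditional probability $1/p_i$. These events are $\beta_1<L_i$ and $\beta_1>U_i$, where
$$L_i,\ U_i=\operatorname{Re}b_i\mp|\operatorname{Im}b_i|\cot(\pi/p_i).$$
The first claim follows with $L=\min L_i$ and $U=\max U_i$.

If $p_r$ is odd, use $\cot(\pi/2p_r)$ at the last stage. This replaces $A_r$ by $A'=\{|\arg z|<\pi/2p_r\}$. The $p_r$ rotations of $A'\cup(-A')$ partition the plane up to a null set. The resulting interval therefore misses $\beta_1$ with probability
$$(p_r/N)\Pr\{z_r\in A'\cup(-A')\}=1/N.\qquad∎$$

Table 1 collects the bounds for conventional levels.

**1. Sample Sizes for Exact Coverage (Generic Design, $k=0$)**

| Coverage | Necessary (§2) | Sufficient (§3) | Cyclic permutation test |
|---|---|---|---|
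| 50%, one-sided | $2d$ | $2d$ | $2d$ |
| 80% | $5d$ | $5d$ | $5d$ |
| 90% | $5d$ | $6d+4$ | $10d$ |
| 95% | $5d$ | $7d+8$ | $20d$ |
| 99% | $8d-63$ | $11d+20$ | $100d$ |
| 99.9% | $12d-143$ | $16d+44$ | $1000d$ |

Since $s(10^j)=5j+1$, the number of observations per carrier needed for coverage $1-10^{-j}$ lies between $3.2j$ and $5j+1$ as $d\to\infty$.

## §4. THE DIVISIBILITY ARGUMENT

Let $f(y)$ be the indicator of $0\in C(y)$. From now on $\pi$ denotes a permutation matrix. Order statistics are complete for the family of all densities: a bounded symmetric function with mean zero under every i.i.d. law with a density vanishes almost everywhere (Lehmann and Romano 2005, §4.3). Hence
$$\sum_\pi f(\pi^{-1}y)=(1-\alpha)\,n!\quad\text{for almost every }y. \tag{4.1}$$
So $\alpha$ is rational and $\Delta$ divides $n!$.

Let $V$ be the orthogonal complement of $\mathbf 1$ and the last $d-1$ columns of $X$. By equivariance, $f(y)$ depends only on the values $\xi'y$, $\xi\in V$.

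We shall find an integer combination of random data vectors, of total weight $\lambda$, that looks the same modulo a prime power through each of the spaces $\pi V$. Evaluating (4.1) on this combination bounds the power of that prime in $\Delta$ by its power in $\lambda$.

**4.1 Combinations with Given Marginals.** Fix a prime $p\le n$. Let $p^a$ be the exact power dividing $n!$, and put $\Lambda=\mathbb Z/p^a\mathbb Z$.

Let $\mathcal T$ be the space of finite real linear combinations of an infinite i.i.d. standard Gaussian sequence. For a subspace $W\subset\mathbb R^n$, let $M(W)$ be the set of finite formal sums $\sum c_\phi[\phi]$. Here $c_\phi\in\Lambda$, and each *atom* $\phi$ is an injective linear map $W\to\mathcal T$. An atom on $\mathbb R^n$ corresponds to a nonsingular Gaussian vector $y_\phi$, through $\phi(\xi)=\xi'y_\phi$.

A linear injection $\iota:W'\to W$ induces $\iota^*:M(W)\to M(W')$ by $[\phi]\mapsto[\phi\circ\iota]$. For an inclusion we call the result the *marginal* on $W'$. The marginal in $M(\{0\})=\Lambda$ is the total weight.

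**Lemma 4.1.** *Let $W_1,\dots,W_s\subset W$ and $\mu_i\in M(W_i)$. Suppose $\mu_i$ and $\mu_j$ have the same marginal on $W_i\cap W_j$ for all $i,j$. Then some $\mu\in M(W)$ has marginal $\mu_i$ on every $W_i$.*

The proof is in Appendix 1.

**4.2 A Criterion for Divisibility.** Let $\mathcal L$ consist of $\{0\}$ and all intersections of one or more of the spaces $\pi V$. An *arrow* $\iota:W'\to W$ between members of $\mathcal L$ is the restriction to $W'$ of a permutation that carries $W'$ into $W$. The arrows from $W$ to itself form a finite group $G_W$.

A *system* assigns a $\Lambda$-module $F(W)$ to each $W\in\mathcal L$ and a homomorphism $\iota^*:F(W)\to F(W')$ to each arrow, respecting identities and composition. Thus $M$ is a system.

**Proposition 4.2.** *Let $F$ be a system with $F(\{0\})=\Lambda$ in which each $F(W)$ is a projective $\Lambda[G_W]$-module. Suppose elements $z_W\in F(W)$ satisfy $\iota^*z_W=z_{W'}$ for every arrow, and $z_{\{0\}}$ is the residue of an integer $\lambda\neq0$. Then the exponent of $p$ in $\Delta$ is at most its exponent in $\lambda$.*

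**Proof.** $1^\circ$. We construct homomorphisms $\Phi_W:F(W)\to M(W)$ that commute with all arrows, by induction on $\dim W$. Let $\Phi_{\{0\}}$ be the identity.

Take one $W$ from each permutation orbit of the next dimension. Let $B(W)$ be the module of families $(\mu_\iota)$ indexed by the non-surjective arrows $\iota:W'\to W$, with $\mu_\iota\in M(W')$ and $\mu_{\iota\circ\iota'}=\iota'^*\mu_\iota$. The group $G_W$ acts on it by $(g^*\mu)_\iota=\mu_{g\circ\iota}$.

Every arrow is an isomorphism followed by an inclusion. A family is therefore determined by its members at inclusions, and these agree on intersections. By Lemma 4.1, the $G_W$-homomorphism $M(W)\to B(W)$, $\mu\mapsto(\iota^*\mu)$, is onto.

The maps already constructed give a $G_W$-homomorphism $F(W)\to B(W)$, namely $z\mapsto(\Phi_{W'}\iota^*z)$. By projectivity it lifts to a $G_W$-homomorphism $\Phi_W:F(W)\to M(W)$. Transport $\Phi_W$ to the rest of the orbit by permutations. The result does not depend on the permutation used, because $\Phi_W$ commutes with $G_W$. This completes the induction.

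$2^\circ$. Put $\mu_W=\Phi_W(z_W)$, so that $\iota^*\mu_W=\mu_{W'}$ for every arrow. By Lemma 4.1 there is $\mu=\sum c_\phi[\phi]\in M(\mathbb R^n)$ with marginal $\mu_{\pi V}$ on each $\pi V$. Its total weight is $\lambda$.

The random variable $f(\pi^{-1}y_\phi)$ is determined by the atom $\phi\circ\pi|_V$. Also,
$$\sum_\phi c_\phi[\phi\circ\pi|_V]=\pi^*\mu_{\pi V}=\mu_V .$$
So the $\Lambda$-valued random variable $\sum_\phi c_\phi f(\pi^{-1}y_\phi)$ is the same for every $\pi$. Its sum over the $n!$ permutations is therefore zero.

Each $y_\phi$ has a density, so (4.1) holds at all of them almost surely. It follows that $(1-\alpha)\,n!\,\lambda\equiv0\pmod{p^a}$. As $p^a$ is the exact power of $p$ in $n!$, this is the assertion. ∎

**4.3 The Prime Factors.** Genericity enters only through the next lemma. We write $\operatorname{trdeg}$ for transcendence degree over $\mathbb Q$, and $V_{\mathbb C}$ for the complex span of $V$.

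**Lemma 4.3.** *If $r$ linearly independent vectors of $V_{\mathbb C}$ have their entries in a field $K$, then $\operatorname{trdeg}K\ge r(d-1)$.*

**Proof.** Consider the $n\times(d-1)$ matrix of nuisance carriers. The $r$ vectors express $r$ of its rows as $K$-linear combinations of the others. Hence $n(d-1)\le\operatorname{trdeg}K+(n-r)(d-1)$. ∎

**Proof of Theorem 2.1(a).** Suppose $p$ divides $|G_W|$ for some $W\in\mathcal L$. After a permutation we may assume $W\subset V$. Some permutation $\pi$ acts on $W$ with order $p$. It therefore has an eigenvector $\xi\in V_{\mathbb C}$ whose eigenvalue is a primitive $p$th root of unity.

That eigenspace of $\pi$ has a basis with algebraic entries, one vector for each cycle of length divisible by $p$. Its dimension is thus at most $n/p$. Scale $\xi$ so that one of its coordinates in this basis is 1. Its entries then lie in a field of transcendence degree at most $n/p-1$, and Lemma 4.3 gives $n\ge pd$.

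So if $n<pd$, every $|G_W|$ is invertible in $\Lambda$, and the trivial module $\Lambda$ is projective over each $\Lambda[G_W]$. Apply Proposition 4.2 with $F(W)=\Lambda$, all maps the identity, and $z_W=1$. It shows that $p$ does not divide $\Delta$. ∎

**4.4 The Prime Powers.** For part (b), we represent the groups $G_W$ faithfully on rational spaces of dimension at most $m$. The following lemma is proved in Appendix 2.

**Lemma 4.4.** *If $\kappa$ vectors of $V$ are linearly independent over $\mathbb Q$, their entries span a $\mathbb Q$-subspace of $\mathbb R$ of dimension at least $\kappa(d-\kappa)$.*

For $W\in\mathcal L$, let $H(W)$ be the smallest subspace of $\mathbb Q^n$ whose real span contains $W$. Its dimension $h(W)$ is at most $n-1$, because $W\perp\mathbf 1$. Let $E(W)$ be the $\mathbb Q$-space of linear maps $A:H(W)\to\mathbb Q^n$ whose real extension carries $W$ into $V$.

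An arrow $\iota=\pi|_{W'}$ into $W$ determines $\pi$ on $H(W')$, and $\pi H(W')\subset H(W)$. It therefore induces
$$\iota^\sharp:E(W)\to E(W'),\qquad A\mapsto A\circ\pi ,$$
and these maps respect composition. The action of $G_W$ on $E(W)$ is faithful, because $E(W)$ contains an injective map, namely any permutation that carries $W$ into $V$.

Choose $\xi\in W$ outside the real spans of the countably many proper subspaces of $H(W)$. If $A_1,\dots,A_\kappa$ are independent elements of $\ker\iota^\sharp$, then the vectors $A_i\xi\in V$ are independent over $\mathbb Q$. Their entries are values at $\xi$ of rational linear forms on $H(W)$ that vanish on $\pi H(W')$. Lemma 4.4 gives
$$\kappa(d-\kappa)\le h(W)-h(W'). \tag{4.2}$$

Now assume $n\le(m+1)(d-m-1)$. Then (4.2) excludes $\kappa=m+1$, so every kernel has dimension at most $m$. Put
$$m(W)=\lfloor h(W)/(d-m-1)\rfloor .$$
From (4.2), applied also with $W'=\{0\}$, we obtain
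$$\dim\ker\iota^\sharp\le m(W)-m(W'),\qquad \dim E(W)\le m(W)\le m . \tag{4.3}$$

Appendix 3 derives the next lemma from (4.3) and faithfulness.

**Lemma 4.5.** *If $n\le(m+1)(d-m-1)$, then for every sufficiently large prime $\ell$ the hypotheses of Proposition 4.2 can be met with $\lambda=\prod_{i=1}^m(\ell^i-1)$.*

**Proof of Theorem 2.1(b).** We choose $\ell$ by Dirichlet's theorem. For odd $p$, take $\ell$ to be a primitive root modulo $p^2$. Then $p$ divides $\ell^i-1$ only when $p-1$ divides $i$, and its exponent is then one more than its exponent in $i$.

For $p=2$, take $\ell\equiv3\pmod 8$. The exponent of 2 in $\ell^i-1$ is 1 for odd $i$. For even $i$ it is two more than the exponent of 2 in $i$.

In both cases the sum over $i\le m$ is $\nu_p(m)$, and Proposition 4.2 finishes the proof. ∎

## §5. OPEN QUESTIONS

The set of attainable prime factors is determined exactly, but the set of attainable levels is not. For 95% intervals the threshold is only located between $5d$ and $7d+8$. For general small $\alpha$ and large $d$, a factor $\log\log(1/\alpha)$ separates Corollary 2.2(ii) from the roughly $d\log_2(1/\alpha)$ observations that suffice for some exact coverage above $1-\alpha$. Our proof treats each prime separately and uses only that $f$ is integer valued. Closing these gaps may require the fact that $f$ takes only two values.

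The lower bounds do not cover conservative, randomized or non-equivariant procedures. Nor do they cover structured designs, such as those with replicated nuisance carriers. The intervals of §3 resist errors in $y$ only, and we have not studied their length.

## A.1 COMBINATIONS WITH GIVEN MARGINALS

We prove Lemma 4.1. In the first two steps, atoms are allowed to be non-injective.

$1^\circ$. *The case $a=1$.* The formal sums now form the group ring $\mathcal A$ of the additive group $\operatorname{Hom}(W,\mathcal T)$ over $\mathbb F_p$, with $[u][v]=[u+v]$. Taking the marginal on $W_i$ is a surjective ring homomorphism. Its kernel $I_i$ is generated by the elements $1-[u]$ with $u$ vanishing on $W_i$.

A map that vanishes on $W_i\cap W_j$ is the sum of one that vanishes on $W_i$ and one that vanishes on $W_j$. Hence $I_i+I_j$ is the kernel of the marginal on $W_i\cap W_j$.

In $\mathcal A$ we have $(\sum c_u[u])^p=\sum c_u[pu]$. Every element therefore has a unique $p$th root, obtained by dividing its atoms by $p$. This operation commutes with marginals, so each $I_i+I_j$ is closed under $p$th roots.

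Let $x$ belong to $I_i+I_s$ for all $i<s$. Write $x=z^{p^t}$ with $p^t\ge s$. Then $z$ belongs to the same ideals, so
$$x\in\prod_{i<s}(I_i+I_s)\subset\Big(\bigcap_{i<s}I_i\Big)+I_s. \tag{A.1}$$

Now use induction on $s$. Let $\mu$ have the first $s-1$ required marginals, and let $\mu'$ have the last. By the compatibility assumption, (A.1) applies to $\mu-\mu'$. Write $\mu-\mu'=x_1+x_2$ with $x_1\in\bigcap_{i<s}I_i$ and $x_2\in I_s$. Then $\mu-x_1$ has all $s$ marginals.

$2^\circ$. *General $a$.* Solve the problem modulo $p^{a-1}$ and lift the solution arbitrarily. The errors in its marginals are $p^{a-1}$ times a compatible family modulo $p$. Step $1^\circ$ corrects them.

$3^\circ$. *Removing non-injective atoms.* Among the kernels of the atoms of $\mu$, let $U\ne\{0\}$ have the largest dimension. Let $\mu_U$ be the part of $\mu$ carried by atoms with kernel $U$. These are all the atoms of $\mu$ that vanish on $U$. If $U\subset W_i$, then $\mu_U$ has zero marginal on $W_i$, because no atom of $\mu_i$ vanishes on $U$.

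For each $i$ with $U\not\subset W_i$, choose $u_i\in\operatorname{Hom}(W,\mathcal T)$ with kernel $W_i$. Build each $u_i$ from Gaussian variables not used elsewhere. Then
$$\rho=\mu_U\prod_{i:\,U\not\subset W_i}(1-[u_i])$$
has zero marginal on every $W_i$. Each atom of $\rho-\mu_U$ has a kernel of the form $U\cap\bigcap_{i\in J}W_i$, where $J$ is a nonempty set of these indices. Such a kernel is strictly smaller than $U$.

Replacing $\mu$ by $\mu-\rho$ thus keeps the marginals, eliminates the kernel $U$, and introduces only smaller kernels. After finitely many repetitions all atoms are injective. ∎

## A.2 RATIONALLY INDEPENDENT VECTORS IN $V$

We prove Lemma 4.4, and may assume $0<\kappa<d$. Let $\Xi$ be the $n\times\kappa$ matrix whose columns are the given vectors. Let $h$ be the dimension of the $\mathbb Q$-span of its entries. Then $\Xi$ is a real combination of $h$ rational matrices. Let $Y$ be their complex span.

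For a subspace $R\subset\mathbb C^\kappa$, let $Y(R)$ consist of the matrices in $Y$ whose rows all lie in $R$. Call $R$ *rich* if
$$\dim Y(R)\ge(d-\kappa)\dim R .$$
The zero subspace is rich, and it suffices to show that $\mathbb C^\kappa$ is rich. Suppose instead that the largest dimension of a rich subspace is $j<\kappa$.

Richness is a rank condition with rational coefficients. By the Nullstellensatz, some rich $R$ of dimension $j$ is defined over $\overline{\mathbb Q}$. Its Galois conjugates are also rich, and their intersection is a proper subspace defined over $\mathbb Q$. This intersection cannot contain every row of $\Xi$, since the columns of $\Xi$ are independent over $\mathbb Q$. After replacing $R$ by a conjugate, we may therefore assume that
$$R'=R+(\text{row space of }\Xi)$$
has dimension $j+r$ with $r\ge1$.

The space $R'/R$ is a point of a Grassmannian of dimension $r(\kappa-j-r)\le r(\kappa-1)$. So $R'$ is defined over a field $K\supset\overline{\mathbb Q}$ with $\operatorname{trdeg}K\le r(\kappa-1)$. Choose a $\kappa\times r$ matrix $B$ over $K$ such that $v\mapsto vB$ annihilates $R$ and maps $R'$ onto $\mathbb C^r$.

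The columns of $\Xi B$ are $r$ linearly independent vectors of $V_{\mathbb C}$. The matrix $\Xi B$ lies in $Y(R')B$, a linear space defined over $K$. Its entries thus lie in a field of transcendence degree at most $r(\kappa-1)+\dim Y(R')B$. By Lemma 4.3,
$$\dim Y(R')B\ge r(d-\kappa).$$
Since $Y(R)B=0$, we get $\dim Y(R')\ge\dim Y(R)+r(d-\kappa)$. So $R'$ is rich, which contradicts the choice of $j$. ∎

## A.3 CONSTRUCTION OF THE PROJECTIVE SYSTEM

We prove Lemma 4.5. Choose bases for the spaces $E(W)$. For all large primes $\ell\neq p$, the finitely many rational matrices of the maps $\iota^\sharp$ can be reduced modulo $\ell$ without changing any rank or identifying distinct matrices. Fix such an $\ell$ and regard each $E(W)$ as a space over $\mathbb F_\ell$. Faithfulness and (4.3) are preserved.

Write $\langle j\rangle=\prod_{i=1}^j(\ell^i-1)$. Write $x\doteq x'$ when $x/x'$ is an integral power of $\ell$. Let $\Theta(W)$ be the set of linear injections $E(W)\to\mathbb F_\ell^{m(W)}$, and put $w(W)=\langle m(W)-\dim E(W)\rangle$. Then
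$$|\Theta(W)|\doteq\langle m(W)\rangle/w(W). \tag{A.2}$$

An *echelon map* is a surjection $\mathbb F_\ell^{m_1}\to\mathbb F_\ell^{m_2}$ whose matrix is in reduced row echelon form. Each subspace of codimension $m_2$ is the kernel of exactly one echelon map. A product of echelon maps is again an echelon map.

$1^\circ$. *Transition matrices.* Let $\iota:W_2\to W_1$ be an arrow. Use subscripts for the objects attached to $W_1$ and $W_2$, and put $e_i=\dim E_i$, $u=\iota^\sharp$ and $\kappa=\dim\ker u$. For $\theta_1\in\Theta_1$ define
$$\mathcal R_\iota(\theta_1)=\{(S,\theta_2):\ S\text{ echelon},\ \theta_2\in\Theta_2,\ S\theta_1=\theta_2u\}.$$

A map $S$ occurs in this set exactly when $\ker S\cap\theta_1E_1=\theta_1\ker u$. Put $j=m_1-m_2-\kappa$. By (4.3), $j\ge0$ and $e_1-\kappa\le e_2\le m_2$. The admissible kernels correspond to the $j$-dimensional subspaces of an $(m_1-\kappa)$-dimensional space that meet a given $(e_1-\kappa)$-dimensional subspace trivially. Up to a power of $\ell$, their number is
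$$\frac{\langle m_1-e_1\rangle}{\langle j\rangle\,\langle m_2-e_1+\kappa\rangle}.$$

Given $S$, the map $\theta_2$ is prescribed on $uE_1$. Up to a power of $\ell$, it has $\langle m_2-e_1+\kappa\rangle/\langle m_2-e_2\rangle$ injective extensions to $E_2$. Thus $|\mathcal R_\iota(\theta_1)|$ is positive, does not depend on $\theta_1$, and satisfies
$$|\mathcal R_\iota(\theta_1)|\doteq\frac{w_1}{\langle j\rangle\,w_2}. \tag{A.3}$$

Let $T_\iota(\theta_1,\cdot)$ be the law of $\theta_2$ when $(S,\theta_2)$ is uniform on $\mathcal R_\iota(\theta_1)$. If $\iota$ is an isomorphism, then $S$ is the identity and $\theta_2=\theta_1u^{-1}$.

$2^\circ$. *The matrices respect composition.* Let $\iota':W_3\to W_2$ be another arrow, and put $u'=\iota'^\sharp$. Starting from $\theta_1$, all two-step paths $(S,\theta_2),(S',\theta_3)$ are equally likely. Each gives an element $(S'S,\theta_3)$ of $\mathcal R_{\iota\circ\iota'}(\theta_1)$. It suffices to show that every element $(S'',\theta_3)$ of that set arises from the same number of paths.

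First choose $\ker S$. It must be a subspace of $\ker S''$, of dimension $m_1-m_2$, that meets $\theta_1\ker(u'u)$ exactly in $\theta_1\ker u$. The number of choices depends only on dimensions. This choice determines $S$. It also determines $S'$ as the echelon map with kernel $S(\ker S'')$, and then $S'S=S''$ by uniqueness of echelon maps.

Next choose $\theta_2$. It is prescribed injectively on $uE_1$. It must satisfy $S'\theta_2=\theta_3u'$, which already holds on $uE_1$. Subject to this equation, $\theta_2$ is injective exactly when it maps $\ker u'$ injectively into $\ker S'$. So we extend it injectively from $uE_1\cap\ker u'$ to $\ker u'$, with values in $\ker S'$. We then lift $\theta_3u'$ arbitrarily through $S'$ on a complement of $uE_1+\ker u'$. Again the number of choices depends only on dimensions.

$3^\circ$. *Uniform laws are preserved.* Fix $\theta_2$ and $S$. An injection $\theta_1$ with $S\theta_1=\theta_2u$ is specified by an injection $\ker u\to\ker S$ and an arbitrary lift of $\theta_2u$ on a complement of $\ker u$. The number of these does not depend on $\theta_2$ or $S$. So $T_\iota$ carries the uniform law on $\Theta_1$ to the uniform law on $\Theta_2$.

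$4^\circ$. *The system.* Let $F(W)$ be the free $\Lambda$-module with basis $\Theta(W)$, and set
$$\iota^*\theta_1=\frac{w_1}{w_2}\sum_{\theta_2}T_\iota(\theta_1,\theta_2)\,\theta_2,\qquad 
z_W=\frac{\langle m\rangle}{w(W)\,|\Theta(W)|}\sum_{\theta\in\Theta(W)}\theta .$$
By (A.3), (A.2) and $m(W)\le m$, all the coefficients lie in $\mathbb Z[1/\ell]$. They can therefore be reduced modulo $p^a$.

Step $2^\circ$ shows that $F$ is a system, and step $3^\circ$ gives $\iota^*z_{W_1}=z_{W_2}$. Since $G_W$ acts faithfully on $E(W)$, it permutes the basis $\Theta(W)$ freely. Hence $F(W)$ is a free $\Lambda[G_W]$-module. Finally, $F(\{0\})=\Lambda$ and $z_{\{0\}}=\langle m\rangle$. ∎

## REFERENCES

Austin, T. (2013), "Partial Difference Equations over Compact Abelian Groups, I: Modules of Solutions," arXiv preprint.

Bhatt, B., and Scholze, P. (2017), "Projectivity of the Witt Vector Affine Grassmannian," *Inventiones Mathematicae*, 209.

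D'Haultfœuille, X., and Tuvaandorj, P. (2024), "A Robust Permutation Test for Subvector Inference in Linear Regressions," *Quantitative Economics*, 15.

Guan, L. (2024), "A Conformal Test of Linear Models via Permutation-Augmented Regressions," *Annals of Statistics*, 52.

Halkiewicz, S. M. S. (2026), "Exact Inference in Fixed-Effect Regressions with Concentrated Identifying Variation," arXiv:2608.04839.

Hartigan, J. A. (1969), "Using Subsample Values as Typical Values," *Journal of the American Statistical Association*, 64.

Johnstone, I., and Velleman, P. (1983), "The Resistant Line and Related Regression Methods," Report ORION 018, Department of Statistics, Stanford University.

Kuchibhotla, A. K., Balakrishnan, S., and Wasserman, L. (2024), "The HulC: Confidence Regions from Convex Hulls," *Journal of the Royal Statistical Society, Series B*, 86.

Lehmann, E. L., and Romano, J. P. (2005), *Testing Statistical Hypotheses*, 3rd ed., New York: Springer.

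Lei, L., and Bickel, P. J. (2021), "An Assumption-Free Exact Test for Fixed-Design Linear Models with Exchangeable Errors," *Biometrika*, 108.

Li, Z., Zhou, H., and Zhang, Z. (2026), "Group Permutation Testing in Linear Model: Sharp Validity, Power Improvement, and Extension Beyond Exchangeability," arXiv:2601.17734.

Minkowski, H. (1887), "Zur Theorie der positiven quadratischen Formen," *Journal für die reine und angewandte Mathematik*, 101.

Putman, A., and Sam, S. V. (2017), "Representation Stability and Finite Linear Groups," *Duke Mathematical Journal*, 166.

Rousseeuw, P. J. (1984), "Least Median of Squares Regression," *Journal of the American Statistical Association*, 79.

Serre, J.-P. (2007), "Bounds for the Orders of the Finite Subgroups of G(k)," in *Group Representation Theory*, Lausanne: EPFL Press.

Wen, K., Wang, T., and Wang, Y. (2022), "Residual Permutation Test for High-Dimensional Regression Coefficient Testing," arXiv:2211.16182.
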